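# Unit-Step Newton and Composite Newton Methods on Degenerate Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tapia, Zhang, Saltzman and Weiser conjectured that Newton interior-point methods and their variants should finish with barrier parameter zero and steplength one. Their analysis assumes nondegeneracy. We study the conjecture without this assumption, in exact arithmetic, for linear programs that have strictly feasible points.

First, suppose that the program does not split into independent parts and is not of a trivial type solved by one Newton step. We prove that the unit-step level-$m$ composite Newton method attains order exactly $m+2$ over any prescribed finite number of iterations. This holds from all but an arbitrarily small fraction of the strictly feasible points with sufficiently small duality gap.

Second, exceptional points cannot be excluded by staying in a neighborhood of the central path of fixed relative width. For a program in four variables, Newton's method converges R-quadratically to an optimal solution from most strictly feasible points near the analytic center. Yet most such points are also limits of open sets from which it converges to an infeasible point.

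Third, taking absolute values in the Jacobian restores Q-order $m+2$, with unit steps, from every point that satisfies the linear equations and is close to a strictly complementary solution.

## 1 Introduction

Subsection 1.1 describes the unit-step method proposed by Tapia, Zhang, Saltzman and Weiser (1990). Subsection 1.2 reviews what is known for degenerate problems, and Subsection 1.3 introduces our coordinates. Section 2 shows that degeneracy typically costs the unmodified method nothing in order of convergence, over any fixed number of iterations. Section 3 shows that this behavior is not stable: the basin of attraction of the optimal set can be riddled with open sets of starting points that lead to an infeasible point. Read as a guarantee of local convergence, the conjecture is therefore false for degenerate problems. Section 4 shows that it becomes true near every strictly complementary solution after a change of signs in the Jacobian. Section 5 contains concluding remarks and states what we have not proved.

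### 1.1 The Unit-Step Composite Newton Method

Consider the linear program

$$\text{minimize } c^Tx \quad\text{subject to}\quad Ax=b,\quad x\ge 0, \tag{1.1}$$

where $x\in\mathbb R^n$ and $A$ has full row rank. Products and quotients of vectors are taken componentwise. With $z=(x,y,\lambda)$, the optimality conditions are

$$F(z)=\big(Ax-b,\ A^T\lambda+y-c,\ xy\big)=0,\qquad (x,y)\ge0. \tag{1.2}$$

Let $\mathcal A$ be the $n$-dimensional affine space on which the linear equations hold, and let $Z_*$ be the set of solutions of (1.2). A point of $\mathcal A$ is *strictly feasible* if $(x,y)>0$. We assume throughout that such points exist.

**Algorithm 1 (Unit-Step Level-$m$ Composite Newton Method)**

Given $z_0\in\mathcal A$, repeat for $k=0,1,\dots$ while $F(z_k)\neq0$:

1. Put $z^0=z_k$.
2. For $j=0,\dots,m$, solve $F'(z_k)(z^{j+1}-z^j)=-F(z^j)$.
3. Put $z_{k+1}=z^{m+1}$.

Level zero is Newton's method. Tapia, Zhang, Saltzman and Weiser identified level one with Mehrotra's predictor-corrector method, here with barrier parameter zero and steplength one. They proved its cubic convergence at a nondegenerate, strictly complementary solution. Their closing conjecture is that implementations should switch to steps of this kind near the solution.

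The iterates remain in $\mathcal A$, so we regard $F$ as the map $z\mapsto xy$ from $\mathcal A$ to $\mathbb R^n$. Algorithm 1 is invariant under invertible affine changes of the variables and invertible linear changes of the equations.

### 1.2 Degenerate Problems

We call (1.1) *degenerate* if $Z_*$ contains more than one point. In that case $F'$ is singular throughout $Z_*$.

Fast convergence on such problems is known for methods that keep the iterates positive and near the central path. Ye, Güler, Tapia and Zhang (1993) and Mehrotra (1993) proved quadratic convergence of the duality gap. Gonzaga and Tapia (1997) and Wright and Zhang (1996) showed that a factorization can be reused, the latter obtaining superquadratic orders. These arguments depend on the positivity of the weights $x_i/y_i$. After one iteration of Algorithm 1, however, $x^Ty=0$. Unless $F(z)=0$, the weights then have both signs, and the Jacobian can be arbitrarily close to singular.

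For general equations with nonisolated solutions, fast convergence is usually obtained by regularizing or truncating the Jacobian. See Yamashita and Fukushima (2001), Zeng (2023), and Lee and Wright (2026). Griewank (1980) and Izmailov, Kurennoy and Solodov (2018) treat the unmodified Newton method, at singularities where it converges linearly from open starlike domains. The behavior found below is of a different kind.

The term *riddled basin* is due to Alexander, Yorke, You and Kan (1992). Billings, Curry and Phipps (1997) studied riddling for maps with singularities, and Castillo and Barnes (2000) found chaos in the affine scaling method.

### 1.3 Coordinates Near the Optimal Set

By the theorem of Goldman and Tucker (1956), there is a strictly complementary solution $z_*$. Let $B$ be the support of $x_*$ and $N$ the support of $y_*$. Put

$$p=(x_B,y_N),\qquad s=(y_B,x_N).$$

Then $xy=ps$, $p_*>0$ and $s_*=0$.

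Let $\mathcal G$ be the direction space $\ker A\times\operatorname{range}A^T$ of $\mathcal A$, written in these coordinates. Any two of its elements satisfy $p^Ts'+s^Tp'=0$. Define

$$K=\{t:(t,0)\in\mathcal G\}.$$

The $s$-components of elements of $\mathcal G$ lie in $K^\perp$, and they fill it by a dimension count. Hence there is a skew-symmetric linear map $H:K^\perp\to K^\perp$ such that $\mathcal A$ is parametrized by $(t,s)\in K\times K^\perp$, with

$$p=p_*+t+Hs,\qquad F(t,s)=(p_*+t+Hs)\,s,\qquad x^Ty=p_*^Ts. \tag{1.3}$$

The set $Z_*$ is given by $s=0$ and $p_*+t\ge0$. Whenever $p_*+t\geq 0$, the distance to $Z_*$ is within constant factors of $\|s\|$. Strict feasibility implies that $K^\perp$ contains a positive vector.

## 2 Full Order from Most Starting Points

We call (1.1) *irreducible* if $b\ne0$, $c\notin\operatorname{range}A^T$, and $\ker A$ is not a direct sum of subspaces supported on two complementary nonempty sets of coordinates.

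This assumption places no restriction on degeneracy. If $\ker A$ splits, then both the program and Algorithm 1 split into independent parts. If $b=0$ or $c\in\operatorname{range}A^T$, one Newton step from any strictly feasible point reaches an optimal solution: the step $(\Delta x,\Delta y)$ is $(-x,0)$ or $(0,-y)$, respectively.

Let $S_\epsilon$ be the set of strictly feasible points with $x^Ty<\epsilon$. Volume means Lebesgue measure on $\mathcal A$.

**Theorem 2.1** *Let (1.1) be irreducible. Fix integers $m,k\ge0$ and a number $\theta\in(0,1)$. There is a constant $C$ with the following property. For all sufficiently small $\epsilon>0$, and all $z_0\in S_\epsilon$ outside a set of volume at most $\theta\operatorname{vol}S_\epsilon$, the first $k$ iterations of Algorithm 1 are well defined and*

$$C^{-1}\epsilon^{(m+2)^j}\le\operatorname{dist}(z_j,Z_*)\le C\epsilon^{(m+2)^j},\qquad j=0,\dots,k. \tag{2.1}$$

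*If $F'(z_k)$ is then retained for all further unit steps, those steps converge to a strictly complementary optimal solution. Each of them multiplies the distance to $Z_*$ by at most $C\epsilon^{(m+2)^k}$.*

We first derive a rational map that governs the direction of the error. The main task is to show that no iterate of this map sends every direction to a singular one.

It is convenient to treat any square system of the form

$$E(t,s)=L(t)s+Q(s), \tag{2.2}$$

where the matrix $L(t)$ is affine in $t$, with linear part $L_1(t)$, and $Q$ is homogeneous quadratic. Define the linear map $J=J(t,s)$ and its determinant by

$$J(\tau,\sigma)=L_1(\tau)s+L(t)\sigma,\qquad P(t,s)=\det J.$$

Where $P\ne0$, put

$$(\tau_1,\sigma_1)=J^{-1}Q(s),\qquad
(\tau_{j+1},\sigma_{j+1})=J^{-1}\big(Q'(s)-L_1(\tau_1)\big)\sigma_j, \tag{2.3}$$

and set $\Phi(t,s)=\sigma_{m+1}$.

**Lemma 2.2** *Uniformly on compact subsets of $\{P\ne0\}$, the level-$m$ step for $E$ from $(t,\epsilon s)$ is defined for small $\epsilon>0$ and gives*

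$$\Big(t+O(\epsilon),\ \epsilon^{m+2}\big(\Phi(t,s)+O(\epsilon)\big)\Big).$$

*If the inner iteration is continued indefinitely, it converges, its $t$-component stays within $O(\epsilon)$ of $t$, and each step multiplies the norm of its $s$-component by $O(\epsilon)$.*

**Proof.** The Jacobian at $(t,\epsilon s)$ sends $(\tau,\sigma)$ to $J(\epsilon\tau,\sigma)+\epsilon Q'(s)\sigma$. It is therefore nonsingular for small $\epsilon$. The inner iterates $(t^j,s^j)$ satisfy

$$J\big(\epsilon(t^{j+1}-t^j),s^{j+1}\big)+\epsilon Q'(s)s^{j+1}
=\epsilon Q'(s)s^j-L_1(t^j-t)s^j-Q(s^j). \tag{2.4}$$

For $j=0$ the right side is $\epsilon^2Q(s)$. Induction now gives, for each fixed $j\ge1$,

$$t^j=t+\epsilon\tau_1+O(\epsilon^2),\qquad s^j=\epsilon^{j+1}\big(\sigma_j+O(\epsilon)\big),$$

because $Q(s^j)=O(\epsilon^{2j+2})=O(\epsilon^{j+3})$. This proves the first assertion.

Choose $C_1$ with $\|t^1-t\|\le C_1\epsilon$ and $\|s^1\|\le C_1\epsilon^2$. As long as $\|t^j-t\|\le2C_1\epsilon$ and $\|s^j\|\le C_1\epsilon^2$, equation (2.4) gives

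$$\epsilon\|t^{j+1}-t^j\|+\|s^{j+1}\|\le C_2\epsilon\|s^j\|,$$

with $C_2$ independent of $j$. The total further movement in $t$ is then $O(\epsilon^2)$, so both conditions persist. □

Call $(t,s)$ *$k$-regular* if the recursion $s_0=s$, $s_{j+1}=\Phi(t,s_j)$ satisfies $P(t,s_j)\ne0$ and $s_j\ne0$ for $j=0,\dots,k$. After denominators are cleared, this is the nonvanishing of one polynomial in $t$, $s$ and the coefficients of $E$. Consequently, if one point is $k$-regular, the $k$-regular points form an open set of full measure.

Let $I_1,\dots,I_r$ be the finest partition of the indices for which $K=\bigoplus_\alpha K_\alpha$ with $K_\alpha\subset\mathbb R^{I_\alpha}$. Write $K_\alpha^\perp$ for the orthogonal complement within $\mathbb R^{I_\alpha}$. A *circuit* is a minimal support of a nonzero vector of $K$. We use Whitney's theorem that any two distinct indices of one block lie in a common circuit; see Oxley (2011, Chapter 4).

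The next lemma concerns the dimension of a componentwise product of two subspaces, a subject treated in general by Bernstein (2022). We give a direct proof.

**Lemma 2.3** *For almost every $(\xi,\sigma)\in K_\alpha\times K_\alpha^\perp$, the kernel of*

$$(\tau,\sigma')\mapsto\sigma\tau+\xi\sigma',\qquad (\tau,\sigma')\in K_\alpha\times K_\alpha^\perp,$$

*is the line spanned by $(-\xi,\sigma)$.*

**Proof.** The kernel always contains this vector, so it suffices to find one pair for which the kernel is a line. Since $K_\alpha^\perp$ contains a positive vector, $K_\alpha$ contains no coordinate vector. In particular, if $I_\alpha$ is a singleton then $K_\alpha=0$ and the claim holds.

Otherwise, label one index of the block as $1$. For positive weights $R_i$, $i\ne1$, let $\xi(R)$ minimize $\sum_{i\ne1}R_i\xi_i^2$ over $\xi\in K_\alpha$ with $\xi_1=1$. This is a rational function of $R$.

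Given $j\neq 1$, take a circuit containing $1$ and $j$. Keep the weights equal to one on it and let the others tend to infinity. Then $\xi(R)$ tends to the vector supported on that circuit, so $\xi_j(R)$ is not identically zero. We may therefore choose $R$ so that $\xi=\xi(R)$ has no zero component. The Lagrange condition supplies a real number $R_1$ such that $\sigma=R\xi\in K_\alpha^\perp$.

An element of the kernel has $\sigma'=-R\tau$. Subtracting a multiple of $(-\xi,\sigma)$, we may assume $\tau_1=0$. Then

$$0=\tau^T\sigma'=-\sum_{i\ne1}R_i\tau_i^2,$$

and hence $\tau=\sigma'=0$. □

**Lemma 2.4** *If (1.1) is irreducible, then the system $F$ in (1.3) has $k$-regular points for every $k$ and every level $m$.*

**Proof.** We send $t$ to infinity along $K$. In the limit, each block behaves like a single nondegenerate variable.

Choose one index $i_\alpha$ in each block. For $\nu\in\mathbb R$, let $E_\nu$ be the system with components

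$$\sum_{i\in I_\alpha}(p_*+Hs)_is_i\quad(\alpha=1,\dots,r),\qquad
\big(t+\nu(p_*+Hs)\big)_is_i\quad(i\notin\{i_1,\dots,i_r\}). \tag{2.5}$$

It has the form (2.2). Since $\sum_{i\in I_\alpha}t_is_i=0$, for $\nu\ne0$ it is an invertible linear transform of $F(t/\nu,s)$. Such transformations preserve regularity, and regularity is an open condition in $\nu$. It therefore suffices to find a $k$-regular point of $E_0$.

Let $H_{\alpha\beta}:K_\beta^\perp\to K_\alpha^\perp$ be the blocks of $H$. We claim that for each $\alpha$ there is a $\beta\ne\alpha$ with $H_{\alpha\beta}\ne0$. Irreducibility makes both $B$ and $N$ nonempty, and $K$ splits along $B$ and $N$, so $r\ge2$. If the claim failed for $\alpha$, skew-symmetry would make $\mathcal G$ split along $I_\alpha$ and its complement. Then $\ker A$ would split as well, which is excluded.

Choose pairs $(\xi_\alpha,\sigma_\alpha)$ satisfying Lemma 2.3, generically enough that $p_*^T\sigma_\alpha\ne0$ and

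$$h_{\alpha\beta}:=\sigma_\alpha^TH\sigma_\beta\ne0
\quad\text{whenever }\alpha\ne\beta\text{ and }H_{\alpha\beta}\ne0.$$

Rescale so that $p_*^T\sigma_\alpha=1$. The matrix $h$ is skew-symmetric. Put $\xi=\sum_\alpha\xi_\alpha$ and $s(u)=\sum_\alpha u_\alpha\sigma_\alpha$.

We first show that $P(\xi,s(u))\ne0$ if no $u_\alpha$ is zero. Suppose $J(\tau,\sigma')=0$. On the block $I_\alpha$, the second group of equations in (2.5) gives

$$u_\alpha\sigma_\alpha\tau+\xi_\alpha\sigma'=0$$

except possibly at $i_\alpha$. The entries of this vector sum to zero, so the equation holds there too. By Lemma 2.3, $(u_\alpha\tau,\sigma')$ is a multiple of $(-\xi_\alpha,\sigma_\alpha)$ on the block. The first group of equations, together with $p_*^T\sigma_\alpha=1$, forces that multiple to be zero.

Next consider the subspace $M$ of points $\big(\sum_\alpha\pi_\alpha\xi_\alpha,\ s(u)\big)$. On $M$, the first $r$ components of $E_0$ are

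$$\Gamma_\alpha(u)=u_\alpha\Big(1+\sum_\beta h_{\alpha\beta}u_\beta\Big), \tag{2.6}$$

and the others are entries of $\pi_\alpha u_\alpha\xi_\alpha\sigma_\alpha$. Thus $E_0(M)$ lies in a subspace $M'$ with

$$\dim M'\le r+\#\{\alpha:\xi_\alpha\ne0\}=\dim M.$$

A nonsingular Jacobian at a point of $M$ therefore maps $M$ onto $M'$, and all inner iterates remain in $M$. Their $u$-coordinates are the inner iterates for the system $\Gamma$.

Since $\Gamma'(0)=I$, recursion (2.3) for $\Gamma$ defines a polynomial map $\varphi$. Applying Lemma 2.2 to both systems gives

$$\Phi(\xi,s(u))=s(\varphi(u))\qquad\text{whenever no }u_\alpha\text{ is zero}.$$

It remains to show that no component of an iterate of $\varphi$ vanishes identically. Fix $\alpha$, and choose $\beta$ with $\kappa=h_{\alpha\beta}\ne0$. Consider the line on which $u_\alpha=w$, $u_\beta=-w$ and all other coordinates vanish. The map $\Gamma$ sends this line into itself by $w\mapsto w-\kappa w^2$. By (2.3), $\varphi$ acts on the line by

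$$w\mapsto-\kappa w^2(-2\kappa w)^m.$$

No iterate of this scalar map is identically zero. Hence $(\xi,s(u))$ is $k$-regular for almost every $u$. □

**Proof of Theorem 2.1.** Under the substitution $s\to\epsilon s$, the set $S_\epsilon$ becomes

$$\widehat S_\epsilon=\{(t,s):s>0,\ p_*^Ts<1,\ p_*+t+\epsilon Hs>0\}.$$

For $0\le\epsilon\le1$ these sets are uniformly bounded, because $K^\perp$ contains a positive vector. By dominated convergence their volumes tend to that of the nonempty open set $\widehat S_0$.

By Lemma 2.4, there is a compact set $\Omega\subset\widehat S_0$ of $k$-regular points with $\operatorname{vol}\Omega>(1-\theta)\operatorname{vol}\widehat S_0$. For small $\epsilon$, it lies in $\widehat S_\epsilon$ and fills more than the fraction $1-\theta$ of that set.

Apply Lemma 2.2 successively, on compact neighborhoods of the images of $\Omega$, with $\epsilon^{(m+2)^j}$ in place of $\epsilon$. Uniformly on $\Omega$ we obtain

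$$z_j=\Big(t+O(\epsilon),\ \epsilon^{(m+2)^j}\big(s_j+O(\epsilon)\big)\Big),\qquad j=0,\dots,k.$$

On $\Omega$, the norms $\|s_j\|$ and the components of $p_*+t$ are bounded above and bounded away from zero. This proves (2.1). The last assertion follows from the second part of Lemma 2.2, applied at $z_k$. □

## 3 A Riddled Basin

One might hope that the exceptional points in Theorem 2.1 can be avoided by better centering. We show that they cannot. Consider

$$\begin{array}{ll}\text{minimize}&x_4\\
\text{subject to}&x_1+x_3-x_4=5,\\
&x_2+x_3+2x_4=8,\qquad x\ge0.\end{array} \tag{3.1}$$

In this section we parametrize $\mathcal A$ by four scalars $t,v,y_1,y_2$:

$$x=(3+t+v,\ 6+t-2v,\ 2-t,\ v),\qquad y=(y_1,\ y_2,\ y_1+y_2,\ 1-y_1+2y_2).$$

The duality gap is $v+5y_1+8y_2$. The optimal set is the segment $-3\le t\le2$, $v=y_1=y_2=0$. Its analytic center, where the central path ends, is at $t=0$.

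**Theorem 3.1** *For problem (3.1) there is a $\gamma>0$ with the following property. For all sufficiently small $\epsilon$, the set $S'_\epsilon=S_\epsilon\cap\{|t|<\gamma\}$ contains a Borel set $G_\epsilon$ of relative volume $1-O(\epsilon^{1/4})$ such that:*

*(i) From every $z_0\in G_\epsilon$, Newton's method is well defined and converges to an optimal solution $z_\infty$, with*
$$\|z_k-z_\infty\|\le\epsilon^{2^{k-1}}\qquad\text{for all }k\geq0.$$

*(ii) Every neighborhood of every point of $G_\epsilon$ contains a nonempty open set of strictly feasible points from which Newton's method converges to, or stops at, a zero of $F$ with $x_3<-3$.*

**Proof.** *Step 1: the Newton map.* Assume $x_1x_2x_3\ne0$ and put $R_i=y_i/x_i$ for $i=1,2,3$. Define

$$a=R_1-2R_2,\qquad \ell=R_1+R_2+R_3,$$
$$Q_1=R_1(3R_2+R_3),\qquad Q_2=-R_2(3R_1+2R_3),\qquad D=\ell-5Q_1-8Q_2.$$

The first three Newton equations read $y_i^+=-R_i\Delta x_i$. Since $y_3^+=y_1^++y_2^+$, they give $\ell\Delta t+a\Delta v=0$. The sum of all four equations says that the new duality gap is zero. These two equations for $(\Delta t,\Delta v)$ have determinant $D$. For $D\ne0$ their solution gives

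$$t^+=t+\frac{va}{D},\qquad (y_1^+,y_2^+)=\frac vD(Q_1,Q_2),\qquad v^+=-5y_1^+-8y_2^+. \tag{3.2}$$

*Step 2: a trap.* At $t=6$, $v=0$ we have $x=(9,12,-4,0)$ and

$$Q_1=-\frac{y_1^2}{36},\qquad Q_2=\frac{y_2(y_1+3y_2)}{72},\qquad \ell=-\frac{5y_1+6y_2}{36}.$$

The map $(Q_1,Q_2)$ acts on the direction $u=y_1/y_2\in\mathbb R\cup\{\infty\}$ by $u\mapsto-2u^2/(u+3)$. It sends $-8/5$ to $-128/35$, and sends that point to $32768/805>10$. It also maps the arc $|u|\ge10$ into the arc $|u|\geq15$.

Thus the arc $|u|\ge10$, together with suitable small closed arcs about $-8/5$ and $-128/35$, forms a compact set of directions that is mapped into its own interior. This set avoids the zero $u=-6/5$ of $\ell$. Both properties persist for $(t,v)$ near $(6,0)$.

For such directions and small $\|(y_1,y_2)\|$, the number $|D|$ is comparable to $\|(y_1,y_2)\|$. By (3.2), a step changes $t$ by $O(|v|)$, and the new vector $(v,y_1,y_2)$ has norm $O(\|(v,y_1,y_2)\|^2)$. Hence there is an open set $W$, defined by

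$$|t-6|,\ |v|,\ |u+8/5|<\gamma_0,\qquad 0<\|(y_1,y_2)\|<\gamma_0$$

for some $\gamma_0>0$, from which Newton's method converges to, or stops at, a zero of $F$ with $x_3<-3$.

*Step 3: angle doubling.* Write

$$(y_1,y_2)=\rho\,\eta(\vartheta),\qquad \eta(\vartheta)=\big(\sin\vartheta,\ \sin(\pi/3-\vartheta)\big),$$

allowing $\rho$ to have either sign. At $t=v=0$,

$$a=\frac{y_1-y_2}{3},\qquad \ell=\frac{5y_1+4y_2}{6},$$
$$(Q_1,Q_2)=\frac16\big(y_1(y_1+2y_2),\,-y_2(2y_1+y_2)\big)=-\frac{\sqrt3}{12}\rho^2\,\eta(-2\vartheta).$$

For small $t$ and $v$ we can therefore write $a=\rho\hat a$, $D=\rho d$ and $(Q_1,Q_2)=\rho^2q\,\eta(\phi)$. The functions $\hat a$, $d$, $q$ and $\phi+2\vartheta$ are smooth in $(t,v,\rho,\vartheta)$ and periodic in $\vartheta$, and $q\ne0$. With $h=v/d$, formula (3.2) becomes

$$t^+=t+h\hat a,\qquad \rho^+=h\rho q,\qquad \vartheta^+=\phi,\qquad v^+=-7\rho^+g(\vartheta^+), \tag{3.3}$$

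where $g(\vartheta)=(\sin\vartheta+4\sqrt3\cos\vartheta)/7$. At $t=v=\rho=0$,

$$\phi=-2\vartheta,\qquad d=d_*(\vartheta)=(3\sin\vartheta+2\sqrt3\cos\vartheta)/6.$$

Modulo $180^\circ$, the zero of $d_*$ is $\vartheta_d\approx130.9^\circ$, where $u=-4/5$. The zero of $g$ is $\vartheta_g\approx98.2^\circ$, where $u=-8/5$. Moreover,

$$-2\vartheta_d\equiv\vartheta_g,\qquad -2\vartheta_g\approx163.6^\circ\pmod{180^\circ}. \tag{3.4}$$

*Step 4: estimates along an orbit.* Every point of $S'_\epsilon$ has $|t_0|<\gamma$, $0<v_0,\rho_0\le\epsilon$ and $\vartheta_0\in(0,\pi/3)$. Fix $t_0,v_0,\rho_0$ in these ranges, and regard the iterates as functions of $\vartheta_0$. Primes denote derivatives with respect to $\vartheta_0$.

We choose a large absolute constant $C$, then a small $\gamma$, and finally a small $\epsilon$. Put

$$\delta_k=1000^{-k}\epsilon^{1/4},\qquad \epsilon_0=\epsilon,\qquad \epsilon_{k+1}=C\epsilon_k^2/\delta_k.$$

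Then

$$1000\,C\epsilon_k/\delta_k=(1000\,C\epsilon^{3/4})^{2^k},\qquad
\sum_k\epsilon_k/\delta_k^2\to0\quad(\epsilon\to0). \tag{3.5}$$

Let $U_k$ be the open set of $\vartheta_0\in(0,\pi/3)$ for which $|d_j|>\delta_j$ and $|g(\vartheta_j)|>\delta_j$ for all $j<k$. We claim that on $U_k$ the $k$th iterate is defined, $\rho_k\ne0$, and

$$|t_k|\le2\gamma,\qquad |v_k|,|\rho_k|\le\epsilon_k,\qquad
|t_k'|\le\gamma|\vartheta_k'|,\qquad |v_k'|,|\rho_k'|\le\frac{\epsilon_k}{\delta_k}|\vartheta_k'|. \tag{3.6}$$

This is clear for $k=0$. Assume it for $k$, and work on $U_{k+1}$. There $v_k\ne0$ and $d_k\ne0$, so the step is defined and $\rho_{k+1}\ne0$. Also $\vartheta_{k+1}'=(-2+O(\gamma))\vartheta_k'$, so that

$$1.9\,|\vartheta_k'|\le|\vartheta_{k+1}'|\le2.1\,|\vartheta_k'|. \tag{3.7}$$

Furthermore, $|h_k|\le\epsilon_k/\delta_k$ and $|h_k'|=O(\epsilon_k/\delta_k^2)|\vartheta_k'|$. Formula (3.3) now gives, with constants independent of $C$,

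$$|t_{k+1}-t_k|=O(\epsilon_k/\delta_k),\qquad |v_{k+1}|,|\rho_{k+1}|=O(\epsilon_k^2/\delta_k),$$
$$|t_{k+1}'-t_k'|=O(\epsilon_k/\delta_k^2)|\vartheta_k'|,\qquad
|v_{k+1}'|,|\rho_{k+1}'|=O(\epsilon_k^2/\delta_k^2)|\vartheta_k'|.$$

These bounds, with (3.5) and (3.7), complete the induction.

On any interval in $U_k$ we can use $\vartheta_k$ as the coordinate. In this coordinate $d_k$ is within $O(\gamma)$ of $d_*$ in the $C^1$ norm. Both $d_k$ and $g$ have slope at most one in absolute value, and at least $1/2$ near their zeros.

The points removed from the interval in passing to $U_{k+1}$ thus form *windows*. There is at most one window near each angle congruent to $\vartheta_d$ or $\vartheta_g$. It lies within $O(\gamma)<1^\circ$ of that angle and has $\vartheta_k$-length at most $4\delta_k$.

*Step 5: proof of (i) and of the volume bound.* Let $G_\epsilon$ consist of the points of $S'_\epsilon$ for which

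$$|d_k|\ge2\delta_k\quad\text{and}\quad|g(\vartheta_k)|\ge2\delta_k\qquad\text{for all }k.$$

Step 4 and (3.5) prove (i) for these points.

A component of $U_{k+1}$ has $\vartheta_k$-length less than $150^\circ$, and hence $\vartheta_{k+1}$-length less than $315^\circ$. It therefore meets at most four windows at the next step. It follows that $U_k$ has at most $5^k$ components.

Doubling the threshold at most doubles the bound on the length of a window, and $|\vartheta_k'|\ge1$. The angles $\vartheta_0$ excluded from $G_\epsilon$ thus have total length at most

$$\sum_k5^k\cdot4\cdot8\delta_k=O(\epsilon^{1/4}).$$

The volume element is a constant multiple of $\rho\,dt\,dv\,d\rho\,d\vartheta$. Hence the excluded volume is $O(\epsilon^{3+1/4})$, whereas $\operatorname{vol}S'_\epsilon$ is a positive constant times $\epsilon^3$.

*Step 6: every interval about a point of $G_\epsilon$ reaches a singularity.* Take a point of $G_\epsilon$ and an open interval $I\subset(0,\pi/3)$ about its angle $\vartheta_0$. Say that an interval in $U_k$ *crosses* if $d_k$ takes both values $\pm\delta_k$ on it. Suppose, for a contradiction, that for $k\geq1$ no subinterval of $I\cap U_k$ crosses.

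Let $I_k$ be the component of $I\cap U_k$ containing $\vartheta_0$, and let $L_k$ be its $\vartheta_k$-length. For large $k$ we have $L_k\ge1900\delta_k$. If $I_k$ shares an endpoint with $I$, this follows from (3.7). Otherwise, at an endpoint, $|d_j|$ or $|g(\vartheta_j)|$ equals $\delta_j$ for some $j<k$. The same quantity is at least $2\delta_j$ at $\vartheta_0$. The $\vartheta_j$-length is then at least $\delta_j$, and (3.7) again gives the bound.

Starting from one such $k$, define $I_{k+1}$ recursively as a component of $I_k\cap U_{k+1}$ of greatest $\vartheta_k$-length. Since $I_k$ does not cross, windows for $d$ occur only at its ends. Its $\vartheta_k$-image lies in a translate of $[\vartheta_d-1^\circ,\vartheta_d+181^\circ]$ by a multiple of $180^\circ$. Thus $L_k\le182^\circ$, and there is at most one window for $g$.

At most $12\delta_k$, less than one percent of the length, is removed. Call the step a *split* if two components remain. By (3.7),

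$$L_{k+1}\ge0.94\,L_k\ \text{ after a split},\qquad L_{k+1}\ge1.88\,L_k\ \text{ otherwise}.$$

In particular, the inequality $L_k\ge1900\delta_k$ persists.

After a split, (3.4) puts one end of the next image within $1^\circ$ of $163.6^\circ$, modulo $180^\circ$. That image does not cross, so it lies in the corresponding translate of $(129^\circ,313^\circ)$. If it splits again, it reaches the window near $278.2^\circ$, and one component has length greater than $110^\circ$. The following length then exceeds $209^\circ$, which is impossible.

Splits are therefore never consecutive. Hence $L_{k+2}\ge1.7L_k$ for all large $k$, contradicting $L_k\le182^\circ$.

*Step 7: proof of (ii).* By Step 6, for some $k\ge1$ there is a closed subinterval of $I\cap U_k$ on which $d_k$ runs monotonically between $-\delta_k$ and $\delta_k$. On it, $\vartheta_k=\vartheta_d+O(\gamma)$ modulo $180^\circ$. Thus $\hat a_k$ and $g(\vartheta_k)$ are bounded away from zero. Since $\rho_k\ne0$, the product $v_k\hat a_k$ does not vanish.

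The function

$$t_{k+1}=t_k+v_k\hat a_k/d_k$$

is close to zero at both ends of the subinterval, and tends to $+\infty$ on one side of the zero of $d_k$. It therefore equals $6$ at some point. There $h_k$ is nonzero and $O(1)$, so $\rho_{k+1}\ne0$ and $v_{k+1},\rho_{k+1}=O(\epsilon)$. By (3.4), the new direction is $u=-8/5+O(\gamma)$.

For small $\gamma$ and $\epsilon$, this iterate lies in $W$. All Jacobians used so far are nonsingular, so the same holds for an open set of starting points. Since $I$ was arbitrary, (ii) follows. □

By (ii), an open subset of $S'_\epsilon$ on which Newton's method always finds an optimal solution is disjoint from $G_\epsilon$. Its relative volume is therefore $O(\epsilon^{1/4})$.

Now consider the central path neighborhood $\|xy-\mu e\|<\beta\mu$, where $\mu=x^Ty/4$, $e$ is the vector of ones and $\beta>0$ is fixed. In the coordinates $(t,v/\epsilon,y_1/\epsilon,y_2/\epsilon)$, it contains a fixed ball about $(0,1/8,1/24,1/48)$ for all small $\epsilon$. It thus occupies a fraction of $S'_\epsilon$ that is bounded away from zero. Every such neighborhood contains points, with arbitrarily small duality gap, from which Newton's method goes to an infeasible point.

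## 4 Full Order from Every Nearby Point

The failure in Section 3 comes from cancellation in the sum $R_1+R_2+R_3$. Such cancellation can be prevented without restoring the barrier term or shortening the step.

**Algorithm 2 (Absolute-Value Composite Newton Method)**

Proceed as in Algorithm 1, with an arbitrary level $m_k\ge0$ at iteration $k$, but evaluate the Jacobian at $(|x_k|,|y_k|,\lambda_k)$. In forming the Jacobian only, replace any zero component of $x_k$ or $y_k$ by $\|F(z_k)\|$.

The iterates may still be negative. The matrix is always an ordinary interior-point matrix, so it is nonsingular and its normal equations are positive definite. At a positive iterate, the step is that of Algorithm 1.

We use the following result of Dikin (1974), Stewart (1989) and Todd (1990). For a fixed matrix $Z$ of full column rank, the matrices $Z(Z^TRZ)^{-1}Z^TR$ are uniformly bounded over all positive diagonal matrices $R$.

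**Theorem 4.1** *Every strictly complementary solution $z_*$ has a neighborhood $U$ in $\mathcal A$, and a constant $C$, with the following property. For every $z_0\in U$ and every sequence of levels $m_k$, Algorithm 2 stops at, or converges to, a strictly complementary optimal solution $z_\infty$, and*

$$\|z_{k+1}-z_\infty\|\le\big(C\|z_k-z_\infty\|\big)^{m_k+2}.$$

**Proof.** Use the coordinates (1.3). Consider one iteration from a point with $p_*/2\le p\le2p_*$ and with $\epsilon=\|s\|>0$ small. Let $\tilde s>0$ be the vector that replaces $s$ in the Jacobian. Put $R=\operatorname{diag}(\tilde s/p)$, so that $\|R\|=O(\epsilon)$.

For the inner iterates, define $g^j=R^{-1}s^j$ and $w^j=(p^j-p)/p$. Then $\|g^0\|=O(1)$ and $w^0=0$. The inner equation

$$p(s^{j+1}-s^j)+\tilde s(p^{j+1}-p^j)=-p^js^j$$

is equivalent to

$$g^{j+1}=-w^jg^j-(p^{j+1}-p^j). \tag{4.1}$$

Let $\Pi_R$ be the projection along $K$ onto $R^{-1}K^\perp$. By the quoted result, $\|\Pi_R\|$ is bounded independently of $R$. It fixes $g^{j+1}$, and by (1.3) the difference $p^{j+1}-p^j$ lies in $K+HR(g^{j+1}-g^j)$. Hence

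$$g^{j+1}=-\Pi_R\big(w^jg^j+HR(g^{j+1}-g^j)\big).$$

For small $\epsilon$, this identity and (4.1) give

$$\|g^{j+1}\|+\|w^{j+1}-w^j\|\le C_0\big(\epsilon+\|w^j\|\big)\|g^j\|.$$

In particular, $\|g^1\|+\|w^1\|\le C_1\epsilon$. As long as $\|w^j\|\le2C_1\epsilon$, the right side is at most $C_2\epsilon\|g^j\|$. The total further change in $w^j$ is then $O(\epsilon^2)$, so this bound on $w^j$ holds for all $j$.

Consequently there is a constant $C_3$, independent of the level, such that

$$\|s_{k+1}\|\le\|s_k\|\big(C_3\|s_k\|\big)^{m_k+1},\qquad \|z_{k+1}-z_k\|\le C_3\|s_k\|.$$

If $U$ is small enough, $\|s_k\|$ at least halves at each iteration, and the bounds on $p$ persist. The iterates therefore converge to a point with $s=0$ and $p>0$. Finally,

$$\|s_k\|\le\|z_k-z_\infty\|\le2C_3\|s_k\|,$$

which gives the stated estimate. □

Theorem 4.1 requires neither irreducibility nor any centrality condition. Absolute values enter the scaling matrices in a related way in the reflective Newton methods of Coleman and Li (1994), which keep their iterates interior.

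## 5 Concluding Remarks

For degenerate linear programs, the conjecture of Tapia, Zhang, Saltzman and Weiser has different answers under different readings.

As a prediction about a typical run of fixed length on an irreducible program, it is correct at every level. In particular, the unit-step predictor-corrector method shows its cubic order without nondegeneracy.

As a guarantee, it is false. On problem (3.1), no threshold on the duality gap, combined with a central path neighborhood of fixed relative width, makes the switch to Newton's method safe. Taking absolute values in the Jacobian supplies a local guarantee, with the same barrier parameter, steplength and order.

We have not proved everything one might want about Algorithm 1. The constants in Theorem 2.1 depend on the number of iterations. For problem (3.1), Theorem 3.1 controls the entire Newton sequence from most points near the analytic center. We do not know whether the corresponding statement holds for every irreducible program. We have also established riddling only at level zero.
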